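# A tight worst-case bound on the size of convex traffic allocation models for connectionless networks with link failures

Claude

*Autonomous unpublished manuscript*

**Keywords:** Traffic engineering; Network utility maximization; Connectionless communication networks; Extended formulations; Semidefinite programming

## Abstract

Traffic allocation in a connectionless network is usually formulated with one nonnegative rate variable per link and destination. This gives up to $DL$ inequalities for $D$ destinations and $L$ links. It has been suggested that destinations with a common next hop can share a variable. This paper asks how much any convex reformulation can save.

We allow arbitrary auxiliary variables and linear equations, and charge $t^2$ for a matrix inequality of order $t$ or for membership in any convex cone in $\mathbb R^t$. Capacities enter as upper bounds on link loads. We require only that, for every set of failed links, the model admit a positive rate for exactly those sources that still have a route. Every model that is accurate within a finite factor under all failures meets this requirement.

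We construct loop-free networks, with any number of destinations from two up to a constant fraction of $L$, on which every such model has size $\Omega(DL)$. On a leaf–spine network, every such linear model needs at least a fraction $1-2/D$ of the number of inequalities in the per-destination formulation. For exact descriptions of the rate region, the worst-case bound $\Omega(DL)$ also holds with fixed unit capacities.

## 1. Introduction

Optimization-based traffic control can be deployed in a large network only if the problem solved by the routers is small. Wang, Ashour, Lagoa, Aybat, and Che (2019) developed a fully distributed traffic allocation algorithm for nonconcave utilities in which each router keeps one rate variable per outgoing link and destination. Their Section 5.4 suggests a further step: in a small example, destinations that have the same next hop share one variable. A general reduction of this kind would lower the problem size from order $DL$ to order $L$.

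It is easy to find a network on which this particular merge gives wrong rates (see Section 6). That does not settle the matter, for two reasons.

First, merging is only one way to shrink a formulation. Auxiliary variables with no physical meaning can give very large savings. Matrix inequalities are also available, since the relaxation of Wang et al. is already a semidefinite program.

Second, exactness is not essential. The utilities are themselves approximations, and an operator might accept a bounded loss in return for a much smaller problem.

There is, however, a minimal requirement. Wang et al. handle a link failure by changing the capacity of that link and leaving the rest of the formulation alone. A model used in this way must reject traffic from a source that has been cut off, and must admit some traffic from a source that has not. We call such a model *faithful*, and ask how small a faithful convex model can be.

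There are two main contributions. First, we show that the per-destination formulation has optimal worst-case size up to an absolute constant. The bound $\Omega(DL)$ covers linear, semidefinite and general conic constraints, with a constraint of order $t$ counted as $t^2$. It does not depend on the approximation factor, needs only one source per destination, and reaches order $L^2$. Second, for linear models of leaf–spine networks we determine the minimum size up to a factor $1-2/D$. In both cases the bound comes from routers at which all destinations have the same next hops, which is where merging looks most attractive.

## 2. Related work

Aggregating commodities by destination is a classical exact reduction for multicommodity flow (Jones, Lustig, Farvolden, & Powell, 1993). Kazemi, Le Bodic, Ernst, and Krishnamoorthy (2021) study partial aggregations in network design. Krauthgamer and Mosenzon (2022) prove lower bounds for replacing a network by a smaller network with the same feasible demands. These works concern specific types of reformulation.

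Lower bounds for arbitrary linear formulations belong to the theory started by Yannakakis (1991) and extended to cones by Gouveia, Parrilo, and Thomas (2013). Superpolynomial bounds for hard combinatorial polytopes are known for linear formulations (Fiorini, Massar, Pokutta, Tiwary, & de Wolf, 2015), for semidefinite blocks of fixed order (Fawzi & Parrilo, 2013), and for general semidefinite formulations (Lee, Raghavendra, & Steurer, 2015). Our problem has a small formulation, and the question is its exact order of growth. We are not aware of an earlier tight bound for approximate or semidefinite models of multicommodity routing.

The closest earlier results concern monotone computation. Deciding which sources of a leaf–spine network still have a route amounts to a Boolean matrix product. Monotone circuits for this product need cubic size (Mehlhorn & Galil, 1976; Paterson, 1975; Pratt, 1975), and Wegener (1982) obtained a nearly quadratic bound, in the number of inputs and outputs, for a generalized product. A monotone circuit yields a faithful linear model, but monotone linear programs can be superpolynomially smaller than monotone circuits (de Oliveira Oliveira & Pudlák, 2019). The circuit bounds therefore do not apply even to linear models. Theorem 2 extends the cubic bound to linear, semidefinite and conic programs with arbitrary real coefficients. For the connection between monotone linear programs and nonnegative rank, see Hrubeš (2020) and Part (2026). Sheshadri (2026) proves lower bounds for circuits of linear programs in which the bit length of the data is charged.

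Three ideas in the proofs have precedents. That a cone of small order can distinguish only few independent directions underlies the bounds of Averkov (2019) and Saunderson (2020). Our random splitting of destinations resembles the random deletion used for fault-tolerant spanners by Dinitz and Krauthgamer (2011). Lemma 3 approximates the graph of a matrix by an invariant subspace, as in Kazhdan and Polishchuk (2021), using the standard fact that a submodular function has a unique largest minimizer.

## 3. Notation

Let $\mathcal S$, $\mathcal D$ and $\mathcal B$ be the disjoint sets of sources, destinations and forwarding nodes, and let $\mathcal L$ be the set of links. Put $D=|\mathcal D|$ and $L=|\mathcal L|$. Only nodes of $\mathcal B$ forward traffic. The *next-hop tables* list the links on which each node may send traffic for each destination.

A *route* of a source is a path from that source to its destination that follows the tables. We identify a route $p$ with its set of links and write $\mathbf 1_p\in\{0,1\}^{\mathcal L}$ for its incidence vector. The vectors of source rates, link loads and link capacities are $\mathbf r$, $\mathbf z$ and $\mathbf c$.

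We write $[n]=\{1,\dots,n\}$. Vector inequalities are componentwise, and $A\succeq0$ means that the symmetric matrix $A$ is positive semidefinite.

## 4. Problem statement

**Assumption 1.** The tables are loop-free, each source has one destination, and there are no minimum rate guarantees.

These restrictions only strengthen a lower bound. Under Assumption 1, a destination uses a link in at most one direction. Let $x_l^d$ be the rate for destination $d$ on link $l$, wherever the tables allow it. The network constraints of Wang et al. (2019) are

$$
\mathbf x\ge0,\qquad \mathbf B\mathbf x=0,\qquad r_s=\mathbf 1^\top\mathbf x_s,\qquad z_l=\sum_d x_l^d, \tag{1}
$$

together with $\mathbf z\le\mathbf c$. Here $\mathbf B\mathbf x=0$ is flow conservation for each destination, and $\mathbf x_s$ collects the rates leaving $s$. Let $\mathcal R(\mathbf c)$ be the resulting set of rate vectors. Utilities depend only on $\mathbf r$, so any other description of this set could replace (1).

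**Definition 1.** A *convex model* is a set $\mathcal F$ of points $\omega=(\mathbf r,\mathbf z,\mathbf y)$, with any finite number of auxiliary variables $\mathbf y$, described by linear equations and finitely many *blocks* of two kinds.

- A *conic block of order* $t$ is a constraint $A(\omega)\in K$, where $A$ is an affine map into $\mathbb R^t$ and $K\subseteq\mathbb R^t$ is any convex cone.
- A *semidefinite block of order* $t\ge2$ is a constraint $A(\omega)\succeq0$, where $A$ is an affine map into the symmetric $t\times t$ matrices.

The constraints must imply $\mathbf r\ge0$ and $\mathbf z\ge0$. The *size* of the model is the sum of $t^2$ over its blocks. The rates admitted at capacities $\mathbf c$ are

$$
\mathcal R_{\mathcal F}(\mathbf c)=\{\mathbf r:\ (\mathbf r,\mathbf z,\mathbf y)\in\mathcal F\text{ for some }\mathbf y\text{ and some }\mathbf z\le\mathbf c\}.
$$

A model is *linear* if all its blocks are linear inequalities, and its size is then their number. Thus (1) has size at most $DL$. A matrix inequality is charged its number of entries. An arbitrary convex constraint on $k$ variables is a conic block of order $k+1$. Linear equations are free, and the coefficients may be dense and arbitrarily large. The model need not be distributed.

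**Definition 2.** A convex model is *faithful* if the following holds for every $\mathbf c\in\{0,1\}^{\mathcal L}$. The set $\mathcal R_{\mathcal F}(\mathbf c)$ is nonempty, and for each source $s$ it contains a vector with $r_s>0$ if and only if $\mathbf 1_p\le\mathbf c$ for some route $p$ of $s$.

This is a weak requirement. It holds whenever there is a finite $\theta$, possibly depending on the network, such that

$$
\theta^{-1}\mathcal R(\mathbf c)\subseteq\mathcal R_{\mathcal F}(\mathbf c)\subseteq\theta\,\mathcal R(\mathbf c)\qquad\text{for all }\mathbf c\in\{0,1\}^{\mathcal L}. \tag{2}
$$

It also holds if, for all these capacities and all nonnegative linear utilities, the model gives the optimal utility within a finite factor. To see this, take the total utility to be $r_s$.

The problem is to determine the smallest size of a faithful model.

## 5. Main results

### 5.1. The worst-case size

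Fix integers $n\ge2$ and $2\le D\le n^2$. Give the destinations distinct two-digit addresses $(d[1],d[2])\in[n]^2$.

A *selector* between two nodes consists of two stages in series. Each stage has $n$ parallel paths of two links. In stage $u$, the tables send traffic for $d$ along path number $d[u]$.

The network $\mathcal G(n,D)$ has one source for each destination and is built as follows.

- All sources are attached to a node $o$, and all destinations to a node $o'$.
- A selector leads from $o$ to each of the nodes $b_1,\dots,b_n$.
- A *core link* leads from each $b_i$ to each of the nodes $b'_1,\dots,b'_n$.
- A selector leads from each $b'_j$ to $o'$.

Every destination may use every selector and every core link. The network is acyclic, every route has 11 links, and $L=9n^2+2D\le11n^2$.

**Theorem 1.** *Every faithful convex model of $\mathcal G(n,D)$ has size at least*

$$
\frac{(D-1)n^2}{64}\ \ge\ \frac{(D-1)L}{704}.
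$$

*In particular, this holds for every model that satisfies (2) with a finite $\theta$.*

**Proof.** See Appendix B.

Since (1) is exact and has size at most $DL$, the bound is tight up to a constant. For $D=n^2$ it is quadratic in the total number of nodes and links.

### 5.2. Leaf–spine networks

The same obstruction occurs in a standard topology. Take $N$ ingress nodes $b_i$, $P$ spine nodes $b'_k$, and one egress node $b''_d$ attached to each destination $d$. Every spine is linked to every ingress and every egress node. One source for each destination is attached to each ingress node. Traffic goes from its ingress node to any spine and then to its egress node.

All variables of (1) are sums of the $DNP$ variables on the ingress–spine links. Hence (1) needs only $DNP$ inequalities.

**Theorem 2.** *Every faithful convex model of the leaf–spine network has size at least $(D-1)NP/8$. Every faithful linear model has at least $(D-2)NP$ inequalities.*

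**Proof.** See Appendix B.

### 5.3. Fixed capacities

Cross traffic can play the role of a failure. For exact formulations, this removes the need to vary the capacities.

**Corollary 1.** *For $n\ge2$ and $2\le D\le n^2$, there is a network satisfying Assumption 1, with $D+1$ destinations and at most $55n^2$ links of unit capacity, that has the following property. Every system of linear equations and blocks whose solution set projects exactly onto the rate region has size at least $(D-1)n^2/64$.*

**Proof.** See Appendix C.

### 5.4. The role of block order and of the tables

The charge $t^2$ is the correct rate of exchange between large and small blocks.

**Proposition 1.** *For each $\beta\in[n]$, the network $\mathcal G(n,n^2)$ has a faithful model with $\lceil n/\beta\rceil^4$ semidefinite blocks, each of order at most $11\beta^2$.*

**Proof.** See Appendix C.

Together with Theorem 1 and formulation (1), this determines the whole trade-off on $\mathcal G(n,n^2)$. For $1\le t\le L$, the least number of blocks in a faithful model with blocks of order at most $t$ is $\Theta(L^2/t^2)$. In particular, Theorem 1 becomes false if $t^2$ is replaced by a smaller power of $t$.

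The next result shows that the cubic bound of Theorem 2 is caused by the next-hop tables.

**Proposition 2.** *Remove the tables from the leaf–spine network, so that every path from a source to its destination through forwarding nodes is a route, with links usable in both directions. Then there is a faithful convex model of size $O((N+P+D)^2)$.*

**Proof.** See Appendix C.

## 6. An example

Consider the leaf–spine network with $N=P=D=2$ and unit capacities. Write $r_{id}$ for the rate from ingress $i$ to destination $d$. Merge the destinations so that each link has one variable, and impose conservation of total flow. As an extra safeguard, require each destination to receive exactly the total rate addressed to it.

Let the links $(b_1,b'_1)$ and $(b'_2,b''_1)$ fail. No route leads from ingress 1 to destination 1. Yet the merged model admits $r_{11}=r_{22}=1$, by placing one unit on $b_1\to b'_2\to b''_2$ and one unit on $b_2\to b'_1\to b''_1$.

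Let $\omega_{ikd}$ be the point that represents one unit sent from ingress $i$ through spine $k$ to destination $d$. The false solution is

$$
(\omega_{122}+\omega_{212})+(\omega_{111}-\omega_{112}).
$$

The first term uses surviving routes. The second is a signed combination of routes through a failed link, whose loads on that link cancel. Appendix A shows that every model that is too small admits a false solution of this form.

For a larger instance, take $N=D=128$ and $P=32$. Merging by next hop would leave 4,096 variables on the ingress–spine links. The per-destination formulation has 524,288 inequalities, and by Theorem 2 every faithful linear model has at least 516,096.

## 7. Discussion

Among convex models that remain faithful under all link failures, per-destination aggregation already has the optimal worst-case order of size. Neither semidefinite constraints nor a larger approximation factor can improve it. Particular networks may still allow savings. For example, one inequality per source suffices when every source has a single route.

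The bounds concern explicit formulations, such as those on which primal–dual algorithms operate. They do not bound the memory of methods that generate routes or constraints as needed. The proof also uses capacity vectors in which all but one route has failed, so it does not cover models designed for only a few simultaneous failures. Finally, Corollary 1 requires exactness. Whether a constant-factor approximation can be much smaller when the capacities are fixed is left open.

## Appendix A. A general lower bound

Suppose that the destinations have distinct addresses $(d[1],\dots,d[h])\in[n]^h$.

**Definition 3.** An *isolation scheme* with parameter $\pi>0$ consists of a set $E\subseteq\mathcal L$, a route $p(d,e)$ ending at $d$ for each $d\in\mathcal D$ and $e\in E$, and random sets $C(d,e)\subseteq\mathcal L$ and $E_1,\dots,E_h\subseteq E$ on a finite probability space. They must satisfy the following conditions, the first two for every outcome.

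(a) The set $C(d,e)$ meets every route of the source of $p(d,e)$, and $p(d',e)\cap C(d,e)=\{e\}$ for all $d'$.

(b) If $e\ne e'$ both lie in $E_u$ and $d[u]\ne d'[u]$, then $p(d',e')\cap C(d,e)=\emptyset$.

(c) For each $e$ and $u$, the event $e\in E_u$ has probability $\pi$ and is independent of the family $(C(d,e))_{d\in\mathcal D}$.

**Theorem 3.** *If a network satisfying Assumption 1 has an isolation scheme, then every faithful convex model has size at least $\pi(D-1)|E|/(8h)$.*

We first show that each link of $E$ needs many independent constraints to exclude false solutions. We then show that one block cannot supply these constraints for many links.

Fix a faithful model $\mathcal F$. For each route $p$, choose $\omega_p\in\mathcal F$ with $0\le\mathbf z\le\mathbf 1_p$ and with positive rate for the source of $p$. Choose also $\omega_\emptyset\in\mathcal F$ with $\mathbf z=0$. These choices are deterministic.

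Let $\mathcal P(d,e)$ consist of $\emptyset$ and all routes disjoint from $C(d,e)$. Let $\bar\omega(d,e)$ be the average of $\omega_p$ over $p\in\mathcal P(d,e)$. For $\lambda\in\mathbb R^{\mathcal D}$ put

$$
v(\lambda,e)=\sum_{d'}\lambda_{d'}\,\omega_{p(d',e)}.
$$

**Lemma 1.** *Let $v=v(\lambda,e)$. Suppose that $\mathbf 1^\top\lambda=0$, $z_e(v)\le0$ and $\lambda_d>0$. Then, for every sufficiently small $\eta>0$, the point $\bar\omega(d,e)+\eta v$ violates some block.*

**Proof.** The point is an affine combination of points of $\mathcal F$, so it satisfies the linear equations.

Let $\mathbf c$ be zero on $C(d,e)$ and one elsewhere. The load of $\bar\omega(d,e)$ is zero on $C(d,e)$. It is less than one on every other link, because $\omega_\emptyset$ is included in the average. By (a), the load of $v$ is zero on $C(d,e)\setminus\{e\}$, and it is nonpositive on $e$. Hence the point has $\mathbf z\le\mathbf c$ for small $\eta$.

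Let $s$ be the source of $p(d,e)$. For $d'\ne d$, the route $p(d',e)$ contains no route of $s$, so faithfulness gives $r_s(\omega_{p(d',e)})=0$. The rate of $s$ at our point is therefore at least $\eta\lambda_d\,r_s(\omega_{p(d,e)})>0$. By (a), $s$ has no working route at $\mathbf c$. So the point is not in $\mathcal F$. ∎

Consider a block of order $t$ with affine map $A$. Regard $a(p)=A(\omega_p)$ as a matrix with $t$ columns. It has one row for a conic block and $t$ rows for a semidefinite block. Put

$$
Q(d,e)=\bigcap_{p\in\mathcal P(d,e)}\ker a(p)\subseteq\mathbb R^t .
$$

A *witness of length $\rho$ for $e$* consists of vectors $q_i\in Q(d_i,e)$ and rows $w_j$ of $a(p(d'_j,e))$, for $i,j\in[\rho]$, such that

- no label $d_i$ equals a label $d'_j$, and
- the matrix $[w_jq_i]_{j,i}$ is invertible.

Labels may repeat among the vectors or among the rows. Let $\rho(e)\in\{0,\dots,t\}$ be the largest length of a witness. It depends on the block and on $(C(d,e))_d$.

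**Lemma 2.** *For every outcome and every $e\in E$,*

$$
\sum_{\text{blocks}}2t\,\rho(e)\ge D-1 .
$$

**Proof.** Suppose that the sum is at most $D-2$. Fix a longest witness for each block, and for each block write

$$
T=\sum_{d'}\lambda_{d'}\,a(p(d',e)).
$$

Impose the following homogeneous linear equations on $\lambda$:

- $\mathbf 1^\top\lambda=0$;
- $T=0$ for each conic block with $\rho(e)\ge1$;
- for each semidefinite block, $Tq_i=0$ for all vectors of its witness, and $\lambda_{d'}=0$ for all labels $d'$ of its vectors and rows.

A conic block contributes at most $t\rho(e)$ scalar equations. A semidefinite block contributes at most $(t+2)\rho(e)\le2t\rho(e)$. There are at most $D-1$ equations in all, so a solution $\lambda\ne0$ exists.

Choose its sign so that $v=v(\lambda,e)$ has $z_e(v)\le0$. Since $\mathbf 1^\top\lambda=0$, some $\lambda_d$ is positive. For each block,

$$
A(\bar\omega(d,e)+\eta v)=\bar a+\eta T,
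$$

where $\bar a$ is the average of $a(p)$ over $\mathcal P(d,e)$. We show that every block is satisfied for small $\eta>0$, which contradicts Lemma 1.

*Conic blocks.* If $\rho(e)\ge1$, then $T=0$ and $\bar a\in K$. If $\rho(e)=0$, then $a(p(d',e))$ vanishes on $Q(d,e)$ for every $d'\ne d$. It therefore lies in the span of $\{a(p):p\in\mathcal P(d,e)\}$. For small $\eta$, the vector $\bar a+\eta T$ is thus a positive combination of these vectors and of $a(p(d,e))$. All of them lie in $K$.

*Semidefinite blocks.* Since $\bar a$ is an average of positive semidefinite matrices, $\ker\bar a=Q(d,e)$. Let $q\in Q(d,e)$. The matrix $[w_jq_i]$ is invertible, so we can subtract a combination of the $q_i$ from $q$ to obtain $q'$ with $w_jq'=0$ for all $j$. We claim that

$$
a(p(d',e))\,q'=0\qquad\text{whenever }d'\ne d\text{ and }\lambda_{d'}\ne0. \tag{A.1}
$$

Otherwise some row $w$ of this matrix has $wq'\ne0$. Append $q$ with label $d$, and $w$ with label $d'$, to the witness. Neither label occurred before, because $\lambda_d$ and $\lambda_{d'}$ are nonzero. A column operation shows that the new determinant is the old one multiplied by $wq'$. This is a longer witness, which is impossible.

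We have $T(q-q')=0$, and $T$ is symmetric. Hence (A.1) gives

$$
Tq=\lambda_d\,a(p(d,e))\,q',\qquad q^\top Tq=\lambda_d\,q'^\top a(p(d,e))\,q'.
$$

As $a(p(d,e))\succeq0$, it follows that $q^\top Tq\ge0$ on $\ker\bar a$, with equality only if $Tq=0$.

Both $\bar a$ and $T$ annihilate $V=\ker\bar a\cap\ker T$, so it suffices to consider unit vectors $q\in V^\perp$. Those with $q^\top Tq\le0$ form a compact set that is disjoint from $\ker\bar a$. On this set $q^\top\bar aq$ is bounded away from zero. Therefore $\bar a+\eta T\succeq0$ for small $\eta>0$. ∎

The next lemma lets us separate the labels of a witness by looking at one digit at a time.

**Lemma 3.** *Let $M$ be an invertible $\rho\times\rho$ matrix whose rows and columns are labeled by addresses in $[n]^h$, with no address labeling both a row and a column. For $I\subseteq[n]$, let $M_{u,I}$ be the submatrix formed by the columns whose $u$-th digit is in $I$ and the rows whose $u$-th digit is not in $I$. If $I$ is a uniformly random subset of $[n]$, then*

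$$
\rho\le4\sum_{u=1}^h\mathbb E\operatorname{rank}M_{u,I}.
$$

**Proof.** Let $W=\{(x,Mx)\}\subseteq\mathbb R^\rho\oplus\mathbb R^\rho$. The coordinates of the first summand carry the column labels, and those of the second carry the row labels.

Let $g_{u,I}$ change the sign of every coordinate whose label has its $u$-th digit in $I$. These maps generate a finite group $\Gamma$. For independent uniform sets $I_1,\dots,I_h$, the product $g=g_{1,I_1}\cdots g_{h,I_h}$ is uniform on $\Gamma$. For subspaces $X,Y$ put

$$
\delta(X,Y)=\dim X+\dim Y-2\dim(X\cap Y),\qquad f(X)=\mathbb E\,\delta(X,gW).
$$

Here $\delta$ is the usual subspace metric, and it is $\Gamma$-invariant.

The subspace $g_{u,I}W$ is the graph of the matrix obtained from $M$ by changing the signs of $M_{u,I}$ and $M_{u,[n]\setminus I}$. Thus

$$
\delta(W,g_{u,I}W)=2\operatorname{rank}M_{u,I}+2\operatorname{rank}M_{u,[n]\setminus I}.
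$$

The triangle inequality and invariance give

$$
f(W)\le4\sum_u\mathbb E\operatorname{rank}M_{u,I}. \tag{A.2}
$$

The inclusion $(X+X')\cap Y\supseteq(X\cap Y)+(X'\cap Y)$ implies

$$
f(X+X')+f(X\cap X')\le f(X)+f(X').
$$

The function $f$ takes finitely many values, and by this inequality the sum of two minimizers is a minimizer. So there is a unique largest minimizer $X$. Since $f$ is $\Gamma$-invariant, so is $X$. Consequently

$$
\delta(X,W)=f(X)\le f(W).
$$

The projection onto the coordinates with label $d$ is $\prod_u(\mathrm{Id}-g_{u,\{d[u]\}})/2$, so it preserves $X$. Row and column labels are disjoint. Hence $X=X_1\oplus X_2$, with $X_1$ in the first summand and $X_2$ in the second.

Since $M$ is invertible, $X\cap W$ projects injectively into both $X_1$ and $X_2$. Thus $2\dim(X\cap W)\le\dim X$, and $\delta(X,W)\ge\dim W=\rho$. Together with (A.2), this proves the lemma. ∎

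**Lemma 4.** *For every block of order $t$,*

$$
\mathbb E\sum_{e\in E}\rho(e)\le\frac{4ht}{\pi}.
$$

**Proof.** For each $e$, choose a longest witness as a function of $(C(d,e))_d$ alone, and let $M^e$ be its matrix. Fix an outcome, a digit position $u$ and a set $I$. For each $e\in E_u$, retain the vectors and rows that define $M^e_{u,I}$.

Let $q$ be retained for $e$, with label $d$, and let $w$ be retained for $e'\ne e$, with label $d'$. Then $d[u]\in I$ and $d'[u]\notin I$. By (b), $p(d',e')\in\mathcal P(d,e)$, so $wq=0$.

The matrix of products of all retained rows with all retained vectors is therefore block diagonal. It factors through $\mathbb R^t$, so

$$
\sum_{e\in E_u}\operatorname{rank}M^e_{u,I}\le t .
$$

Take expectations, with $I$ uniform and independent of the scheme. By (c),

$$
\pi\sum_{e\in E}\mathbb E\operatorname{rank}M^e_{u,I}\le t.
$$

Summing over $u$ and applying Lemma 3 to each $M^e$ gives the claim. ∎

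**Proof of Theorem 3.** Sum Lemma 2 over $e\in E$, take expectations, and apply Lemma 4:

$$
(D-1)|E|\le\sum_{\text{blocks}}2t\cdot\frac{4ht}{\pi}=\frac{8h}{\pi}\sum_{\text{blocks}}t^2 .\qquad∎
$$

## Appendix B. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Let $E$ be the set of the $n^2$ core links, and let $p(d,e)$ be the unique route to $d$ through $e$. Give each selector an independent uniform *type* in $\{1,2\}$.

The set $C(d,e)$ consists of $e$ and one link from each selector that is not incident with $e$. In a selector of type $u$, this is the first link of path $d[u]$ in stage $u$. Let $E_u$ be the set of core links whose two incident selectors both have type $u$.

A route to $d$ either contains $e$ or passes through a selector not incident with $e$. In both cases it meets $C(d,e)$. A route through $e$ uses only the two selectors incident with $e$. This proves (a).

For (b), the route $p(d',e')$ avoids $e$, and both of its selectors have type $u$. In such a selector, $C(d,e)$ can meet only path $d[u]$ of stage $u$. The route uses path $d'[u]\ne d[u]$ in that stage.

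The sets $C(d,e)$ do not depend on the types of the two selectors incident with $e$. Hence (c) holds with $\pi=1/4$. Theorem 3 with $h=2$ gives the bound $(D-1)n^2/64$. ∎

**Proof of Theorem 2.** Use one-digit addresses in $[D]$, and let $E_1=E$ be the set of the $NP$ ingress–spine links. For $e=(b_i,b'_k)$, let $p(d,e)$ be the unique route to $d$ through $e$, and put

$$
C(d,e)=\{e\}\cup\{(b'_{k'},b''_d):k'\ne k\}.
$$

Conditions (a)–(c) hold with $h=\pi=1$. Theorem 3 gives the first claim.

Now let the model be linear, with inequalities written as $A(\omega)\ge0$. We use the notation of Appendix A. For an inequality, put

$$
\Sigma=\{(d,e):a(p(d,e))>0\}.
$$

Say that the inequality *guards* $(d,e)$ if

- every $(d',e')\in\Sigma$ has $d'=d$ or $e'=e$, and
- $\Sigma$ contains a pair $(d',e)$ with $d'\ne d$.

Suppose that $\mathbf 1^\top\lambda=0$ and $\lambda_d>0$. An inequality that does not guard $(d,e)$ holds at $\bar\omega(d,e)+\eta v(\lambda,e)$ for small $\eta>0$. Indeed, if the first condition fails then $\bar a>0$, and if the second fails then $T\ge0$.

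Call an inequality *shared* if it guards pairs $(d_1,e_1)$ and $(d_2,e_2)$ with $e_1\ne e_2$. The two conditions then force $d_1\ne d_2$ and

$$
\Sigma=\{(d_2,e_1),(d_1,e_2)\}. \tag{B.1}
$$

A shared inequality therefore guards exactly two pairs.

Let $n_1(e)$ and $n_2(e)$ count the unshared and the shared inequalities that guard some pair at link $e$. The model has at least $\sum_e\bigl(n_1(e)+n_2(e)/2\bigr)$ inequalities. It suffices to prove that each summand is at least $D-2$.

Suppose that this fails for $e$. Form a directed graph on $\mathcal D$ with one arc $d_1\to d_2$ for each shared inequality (B.1) with $e_1=e$. Order the destinations. Either the forward arcs or the backward arcs number at most $n_2(e)/2$. Let $Z$ be the set of their tails. Deleting $Z$ leaves an acyclic graph.

Impose on $\lambda$ the equations $\mathbf 1^\top\lambda=0$, $z_e(v(\lambda,e))=0$ and $\lambda|_Z=0$, together with $T=0$ for the $n_1(e)$ unshared inequalities. There are fewer than $D$ equations, so a solution $\lambda\ne0$ exists.

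The support of $\lambda$ induces an acyclic graph. Choose $d$ in the support with no arc to the support, and choose the sign of $\lambda$ so that $\lambda_d>0$. Every inequality that guards $(d,e)$ now has $T=0$. For unshared inequalities this was imposed, and for shared ones it follows from (B.1) and the choice of $d$.

All inequalities therefore hold at $\bar\omega(d,e)+\eta v(\lambda,e)$ for small $\eta>0$. This contradicts Lemma 1. ∎

## Appendix C. Proofs of Corollary 1 and Propositions 1 and 2

**Proof of Corollary 1.** Every link of $\mathcal G(n,D)$ is used in one direction. Replace each link $l$ by a path of three links. Attach a new source $s_l$ to the start of the middle link, and join the end of the middle link to a new common destination $d_0$. The tables give $s_l$ a single route, which crosses the middle link and then goes directly to $d_0$.

The new network has $5L\le55n^2$ links. Let $\mathbf r'$ be the vector of rates of the new sources. With unit capacities, the rate region is

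$$
\{(\mathbf r,\mathbf r'):\ 0\le\mathbf r'\le\mathbf 1,\ \mathbf r\in\mathcal R(\mathbf 1-\mathbf r')\}.
$$

Take any exact description of this set and add the equation $\mathbf z=\mathbf 1-\mathbf r'$. The result is a convex model of $\mathcal G(n,D)$ of the same size. It has $\mathcal R_{\mathcal F}(\mathbf c)=\mathcal R(\mathbf c)$ for all $\mathbf c\in\{0,1\}^{\mathcal L}$, so Theorem 1 applies. ∎

**Proof of Proposition 1.** A route is specified by four indices in $[n]$: the two address digits and the two ends of its core link. Partition $[n]$ into $\lceil n/\beta\rceil$ sets of size at most $\beta$. This partitions the routes into $\lceil n/\beta\rceil^4$ classes, and the routes of a class use at most $11\beta^2$ links.

Introduce a variable $y_p$ of unrestricted sign for each route. For each class $J$ impose

$$
Y^J=\sum_{p\in J}y_p\mathbf 1_p\mathbf 1_p^\top\succeq0,
$$

restricted to the links used by $J$. Let $z_l$ be the sum of $Y^J_{ll}$ over the classes that use $l$, and let $r_s$ be the sum of $y_p$ over the routes of $s$. Then $\mathbf z\ge0$. Also $r_s\ge0$, since it equals the load on the access link of $s$. Setting one $y_p$ to 1 and the rest to 0 is feasible, as is $\mathbf y=0$.

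For each link $l$ of a route $p$, there is a link $l'\in p$ such that $p$ is the only route containing both. An access link pairs with the core link. A link in one stage of the first selector pairs with a link in the other stage of the second selector. Thus $Y^J_{ll'}=y_p$ for the class $J$ of $p$.

If $z_l=0$, then row $l$ of $Y^J$ vanishes, so $y_p=0$. A source with no working route therefore has rate zero, and the model is faithful. ∎

**Proof of Proposition 2.** For forwarding nodes $b,b'$, let $\Lambda(b,b')$ be the matrix of the quadratic form $(\phi_b-\phi_{b'})^2$, where $\phi\in\mathbb R^{\mathcal B}$. Impose $\mathbf r\ge0$ and $\mathbf z\ge0$. Set the load of each access link equal to the total rate that must cross it, and require

$$
\sum_{i,d}r_{id}\,\Lambda(b_i,b''_d)\ \preceq\ \sum_{l=(b,b'):\ b,b'\in\mathcal B}z_l\,\Lambda(b,b').
$$

This model has size $O((N+P+D)^2)$ and contains the origin.

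Suppose that a source has a working route with $m$ links between forwarding nodes. Give these links load 1 and give the source rate $1/m$. The matrix inequality then holds by the Cauchy–Schwarz inequality.

Conversely, suppose that the source at $b_i$ for destination $d$ has no working route. If one of its two access links has failed, then $r_{id}=0$. Otherwise, let $\phi$ be the indicator of the forwarding nodes reachable from $b_i$ over working links. At $\phi$ the right-hand quadratic form is zero, and the left-hand one is at least $r_{id}$. Hence $r_{id}=0$. ∎
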